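\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9.5in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\us}{\underline{s}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\tost}{\stackrel{st}{\longrightarrow}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of the Central Limit Theorem for Kernel Estimators of Integrated Volatility Functionals}
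\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integrated functional of the volatility of a multidimensional It\^o semimartingale can be estimated by plugging in a kernel spot volatility estimator. \cite{FPW} obtained a biased stable central limit theorem for this estimator at the optimal bandwidth, allowing for leverage, jumps, and two-sided kernels of unbounded support. We give a short proof. Each spot estimator is written as the terminal value of an adapted It\^o process, and It\^o's formula replaces the usual Taylor expansion. The Gaussian term and the biases can then be read off, and a single estimate controls the remainder. Jumps are removed path by path. The argument needs much less regularity of the kernel. It also identifies two corrections to the original statement, for discontinuous kernels and for signed kernels whose weights cancel at an edge of the sample. Examples show that the statement is false without them.
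\end{abstract}

\section{Introduction}

This paper deals with the estimation of $V(g)_T:=\int_0^Tg(c_s)\,ds$, where $g$ is smooth and $c=\sigma\sigma^*$ is the spot volatility of a $d$-dimensional It\^o semimartingale
\[
dX_t=\mu_t\,dt+\sigma_t\,dW_t+dJ_t,
\]
observed at the times $t_i=i\Delta_n$, $\Delta_n=T/n$. The standard examples are the integrated variance, $g(x)=x$, and the integrated quarticity, $g(x)=x^2$. In this introduction we take $d=1$ and $J=0$.

\cite{JR13} showed that $V(g)_T$ can be estimated efficiently, at the rate $\sqrt{\Delta_n}$, by a de-biased Riemann sum of the values $g(\hat c_i^n)$, where $\hat c_i^n$ is computed from $k_n$ consecutive squared increments. \cite{JR15} treated the window $k_n\sim\theta/\sqrt{\Delta_n}$, which is the best one for $\hat c_i^n$ itself. For continuous $c$, their limit is a mixed Gaussian variable shifted by three biases, which come from
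\begin{enumerate}
\item the two ends of the interval $[0,T]$;
\item the sampling noise in $\hat c_i^n$;
\item the movement of $c$ within a window.
\end{enumerate}
They also allowed $c$ to jump, which adds a fourth bias. \cite{LLX} removed the biases by a jackknife, and \cite{Chen} considered noisy observations. More recently, \cite{Guo} gave a direct martingale analysis of quadratic statistics of this kind, with one-sided weights and an undersmoothed window.

Kernel estimators of $c$ \citep{FW08,Kri} can be more accurate than uniform averages, and the best kernel is two-sided with unbounded support \citep{FL20,FW24}. This led \cite{FPW} to extend the theorem of \cite{JR15}, for continuous $c$, to general kernels. Their proof, the only one we know in this generality, expands $g(\hat c_i^n)$ around $c_{t_i}$. A two-sided kernel makes the coefficients of that expansion depend on the future of the increments they multiply. The linear terms must therefore be split into forward and backward parts, and the quadratic term into six families of multiple sums. These call for a series of conditional moment estimates and Riemann sum expansions.

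We give a proof in which no anticipating term occurs. Let $U$ be the error process of the realized variance, divided by $\sqrt{\Delta_n}$. The spot estimator has the form
\[
\hat c_i^n=\int_0^Tp_i(s)c_s\,ds+\int_0^Ta_i(s)\,dU_s,\qquad a_i=\sqrt{\Delta_n}\,p_i,
\]
for a deterministic weight $p_i$ of total mass one. With $F_i(s)=\int_s^Tp_i$, it is the terminal value of the adapted process
\begin{equation}\label{eq:introgamma}
\gamma^i_t=c_0+\int_0^tF_i(s)\,dc_s+\int_0^ta_i(s)\,dU_s.
\end{equation}
One may think of $\gamma_t^i$ as the estimator computed at time $t$, with the current volatility standing in for the data not yet seen. We apply It\^o's formula to $g(\gamma^i)$ and to $g(c)$, and replace $\gamma^i$ by $c$ in the integrands. Up to the error of this replacement,
\begin{align*}
g(\hat c_i^n)-\int_0^Tp_i\,g(c)\,ds&\approx\int_0^Ta_i\,g'(c)\,dU\\
&\quad+\frac12\int_0^Tg''(c)\Big(a_i^2\,d[U,U]+2a_iF_i\,d[U,c]-F_i(1-F_i)\,d[c,c]\Big).
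\end{align*}
Summing over $i$ affects only the deterministic factors in these integrals. The $dU$ integral gives the Gaussian limit, $[U,U]$ and $[c,c]$ give the second and third biases, and $[U,c]$ vanishes in the limit. The first bias is the weight that the integrals on the left lose near $0$ and $T$. Apart from basic stochastic calculus, the only result we quote is the stable central limit theorem for continuous martingales.

The ingredients have precedents. Replacing an average of future variance by an adapted process, so that the ordinary It\^o formula applies, is the idea behind the option price decomposition of \cite{Alos}. Writing a local average of $c$ as an integral against $dc$ is used by \cite{MZ17} and \cite{FL20}, and for some of their terms by \cite{FPW}. The limit theory of $U$ goes back to \cite{Roo} and \cite{JP98}. Comparing the truncation level with the modulus of continuity of the path is an idea of \cite{Man}. What we have not seen elsewhere is the use of \eqref{eq:introgamma} in place of the Taylor expansion.

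Our result is Theorem 2.1 of \cite{FPW}, for all the processes, functions $g$, bandwidths, and truncation levels considered there. As printed, that theorem fails for two types of kernel that its hypotheses admit, so we prove it with two corrections. If the kernel is discontinuous, the centering must take account of its discrete mass. If the kernel changes sign, the denominator of $\hat c_i^n$ must not degenerate. The condition we impose for this is weaker than a bound on which the original proof relies. We do not revisit the further results of \cite{FPW} on bias estimation and undersmoothing.

Section \ref{sec:main} gives the assumptions and the theorem. Section \ref{sec:ex} presents the two examples that force the corrections. Appendix \ref{app} contains the proofs.

\medskip
\noindent\textbf{Notation:}
\begin{itemize}
\item For arrays $x,y$ of the same shape, $x\cdot y$ is the sum of the products of their entries, and $\|x\|=\sqrt{x\cdot x}$. A star denotes transposition. For a random array, $\|Y\|_m=(\E\|Y\|^m)^{1/m}$.
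\item $\nabla^jg$ is the array of $j$th order partial derivatives of $g:\R^{d\times d}\to\R$. For matrix-valued semimartingales, $[Y,Y']$ is the array of the brackets $[Y^{pq},Y'^{\,p'q'}]$.
\item $\Delta_j^nY=Y_{t_j}-Y_{t_{j-1}}$ and $\Delta Y_s=Y_s-Y_{s-}$. The arrow $\tost$ denotes stable convergence in law. We use the convention $0^0=0$.
\end{itemize}

\section{The Model, Estimator, and Main Result}\label{sec:main}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$, let
\begin{equation}\label{eq:X}
\begin{split}
X_t=X_0&+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_E\delta(s,z)\one_{\{\|\delta(s,z)\|\le1\}}(\mathfrak p-\mathfrak q)(ds,dz)\\
&+\int_0^t\!\!\int_E\delta(s,z)\one_{\{\|\delta(s,z)\|>1\}}\,\mathfrak p(ds,dz).
\end{split}
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, $\delta$ is predictable, and $\mathfrak p$ is a Poisson random measure with compensator $\mathfrak q(ds,dz)=ds\,\lambda(dz)$, for a $\sigma$-finite measure $\lambda$ on a Polish space $E$. The spot volatility $c=\sigma\sigma^*$ satisfies
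\begin{equation}\label{eq:c}
c_t^{pq}=c_0^{pq}+\int_0^t\tilde\mu_s^{pq}\,ds+\int_0^t\tilde\sigma_s^{pq}\,dW_s,\qquad1\le p,q\le d.
\end{equation}
The processes $\mu,\sigma,\tilde\mu,\tilde\sigma$ are progressively measurable.

\begin{assumption}\label{as:X}
There are $r\in[0,1)$, stopping times $\tau_m\uparrow\infty$, constants $C_m$, and functions $\Gamma_m\ge0$ with $\int\Gamma_m^r\,d\lambda<\infty$ such that, for $t\le\tau_m$,
\[
\|\mu_t\|+\|\sigma_t\|+\|\tilde\mu_t\|+\|\tilde\sigma_t\|\le C_m,\qquad\|\delta(t,z)\|\wedge1\le\Gamma_m(z).
\]
\end{assumption}

Fix a kernel $K:\R\to\R$, integers $k_n$, and truncation levels $v_n=\alpha\Delta_n^\varpi$. Put $b_n=k_n\Delta_n$ and $K_b(x)=K(x/b)/b$. For $1\le i\le n$, let $\bar K_i:=\Delta_n\sum_{j=1}^nK_{b_n}(t_{j-1}-t_i)$. The estimators of \cite{FPW} are
\begin{align}
\hat c_i^n&:=\frac1{\bar K_i}\sum_{j=1}^nK_{b_n}(t_{j-1}-t_i)\,(\Delta_j^nX)(\Delta_j^nX)^*\,\one_{\{\|\Delta_j^nX\|\le v_n\}},\label{eq:chat}\\
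V(g)_T^n&:=\Delta_n\sum_{i=1}^n\bar K_i\,g(\hat c_i^n).\label{eq:Vn}
\end{align}

\begin{assumption}\label{as:K}
The kernel has the following properties:
\begin{enumerate}
\item[\rm a.] $K$ is continuous almost everywhere and $\int K(u)\,du=1$;
\item[\rm b.] $|K(u)|\le C(1+|u|)^{-2-\epsilon}$ for some $C,\epsilon>0$ and all $u$;
\item[\rm c.] $\Delta_n\sum_{j=1}^n|K_{b_n}(t_{j-1}-t_i)|\le C|\bar K_i|$ for some $C$, all large $n$, and all $1\le i\le n$.
\end{enumerate}
\end{assumption}

By (c), $\bar K_i=0$ only if all the weights in \eqref{eq:chat} vanish, as happens at $i=n$ for a right-sided kernel. The corresponding term of \eqref{eq:Vn} is then read as zero.

\begin{remark}
Conditions (a) and (b) follow from Assumption 2 of \cite{FPW}, which asks for $\epsilon>1/2$ and also restricts three derivatives of $K$. Condition (c) is automatic when $K\ge0$. Since its left side is bounded, it also holds whenever $|\bar K_i|$ is bounded away from zero. This last bound is inequality (A.13) of \cite{FPW}, which is used throughout their proof. It is true for large $n$ if $\int_u^\infty K>0$ for all $u\le0$ and $\int_{-\infty}^uK>0$ for all $u\ge0$; see \eqref{eq:w}. Without some such restriction the theorem is false; see Section \ref{sec:ex2}.
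\end{remark}

To state the result, we introduce the tail function and the discrete mass of the kernel,
\[
F(u):=\int_u^\infty K(x)\,dx,\qquad\kappa_n:=\frac1{k_n}\sum_{j\in\mathbb Z}K\Big(\frac j{k_n}\Big),
\]
and the arrays $\check c^{\,pq,p'q'}:=c^{pp'}c^{qq'}+c^{pq'}c^{qp'}$ and $\tilde c^{\,pq,p'q'}:=\tilde\sigma^{pq}\cdot\tilde\sigma^{p'q'}$. Thus $d[c,c]_s=\tilde c_s\,ds$.

\begin{theorem}\label{thm}
Let Assumptions \ref{as:X} and \ref{as:K} hold, with $k_n\sqrt{\Delta_n}\to\theta\in(0,\infty)$. Let $g:\R^{d\times d}\to\R$ be $C^3$ and, for some $\ell\ge3$, satisfy
\begin{equation}\label{eq:g}
\|\nabla^jg(x)\|\le C(1+\|x\|^{\ell-j}),\qquad j=0,1,2,3.
\end{equation}
Suppose that one of the following holds:
\begin{itemize}
\item[\rm a)] $X$ is continuous $(\delta\equiv0)$, $\alpha\in(0,\infty]$, and $\varpi<\frac12$;
\item[\rm b)] $\alpha\in(0,\infty)$ and $\frac{2\ell-1}{2(2\ell-r)}\le\varpi<\frac12$.
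\end{itemize}
Then
\begin{equation}\label{eq:clt}
\frac1{\sqrt{\Delta_n}}\Big(V(g)_T^n-\kappa_nV(g)_T\Big)\tost A^1+A^2+A^3+Z.
\end{equation}
The variable $Z$ lives on an extension of the probability space and, given $\mathcal F$, is centered Gaussian with variance
\begin{equation}\label{eq:var}
\int_0^T\Sigma_s\,ds,\qquad\Sigma_s:=\sum_{p,q,p',q'}\partial_{pq}g(c_s)\,\partial_{p'q'}g(c_s)\,\check c_s^{\,pq,p'q'}.
\end{equation}
The biases are
\begin{equation}\label{eq:A}
\begin{split}
A^1&:=-\theta g(c_0)\int_0^\infty F(u)\,du-\theta g(c_T)\int_{-\infty}^0(1-F(u))\,du,\\
A^2&:=\frac1{2\theta}\int_\R K(u)^2\,du\int_0^T\nabla^2g(c_s)\cdot\check c_s\,ds,\\
A^3&:=-\frac\theta2\int_\R F(u)(1-F(u))\,du\int_0^T\nabla^2g(c_s)\cdot\tilde c_s\,ds.
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
\cite{FPW} express the biases through $L:=F-\one_{(-\infty,0]}$. Since $F^2-F$ equals $L^2-L$ on $(0,\infty)$ and $L^2+L$ on $(-\infty,0]$, the terms in \eqref{eq:A} are exactly theirs. For $K=\one_{[0,1)}$ we have $\int F(1-F)=1/6$, which gives the coefficient $-\theta/12$ of \cite{JR15}.
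\end{remark}

The original statement has $1$ in place of $\kappa_n$. The next result says exactly when this is permitted.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, the convergence
\begin{equation}\label{eq:clt1}
\frac1{\sqrt{\Delta_n}}\Big(V(g)_T^n-V(g)_T\Big)\tost A^1+A^2+A^3+Z
\end{equation}
holds for every admissible $g$ if and only if $k_n(\kappa_n-1)\to0$. This is the case if $K$ is absolutely continuous on $\R$ with $\int|K'|<\infty$, and also if $K=\one_{[0,1)}$. For every kernel in Assumption \ref{as:K}, \eqref{eq:clt1} holds with $V(g)_T^n/\kappa_n$ in place of $V(g)_T^n$.
\end{corollary}

Every continuous kernel admitted by \cite{FPW} is absolutely continuous with $\int|K'|<\infty$, so the centering needs no change for such kernels.

\section{Two Examples}\label{sec:ex}

Both kernels below satisfy Assumption 2 of \cite{FPW}, and \eqref{eq:clt1} fails for both. This section is not used in the proofs.

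\subsection{A discontinuous kernel}

For $K(u)=e^{-u}\one_{\{u>0\}}$ we have $k_n\kappa_n=(e^{1/k_n}-1)^{-1}=k_n-\frac12+o(1)$. By Theorem \ref{thm}, the limit in \eqref{eq:clt1} acquires the extra term $-V(g)_T/(2\theta)$. This is already visible for $g\equiv1$, when the estimator is deterministic.

\subsection{A signed kernel}\label{sec:ex2}

Let $K(u)=e^u$ for $u\le0$ and $K(u)=(1-u)e^{-u}$ for $u>0$. This kernel is Lipschitz, with $\int_{-\infty}^0K=1$ and $\int_0^\infty K=0$. Take $d=1$, $X=W$, $\alpha=\infty$, and $g(x)=(x-1)^6$. Then $V(g)_T$, the three biases, and $Z$ all vanish.

Write $k=k_n$, so that $k\bar K_i=\sum_{j=-i}^{n-1-i}K(j/k)$. The terms with $j<0$ are positive. The partial sums over $j\ge0$ first increase and then decrease to
\[
\frac1{1-e^{-1/k}}-\frac{e^{-1/k}}{k(1-e^{-1/k})^2}=\frac12+o(1).
\]
Hence all the $\bar K_i$ are positive for large $n$, and $k\bar K_1\to3/2$. By Lindeberg's theorem,
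\[
N_n:=\sqrt k\,\bar K_1(\hat c_1^n-1)=\frac1{\sqrt k}\sum_{j=1}^nK\Big(\frac{j-2}k\Big)\Big(\frac{(\Delta_j^nW)^2}{\Delta_n}-1\Big)
\]
has a nondegenerate Gaussian limit. All terms of \eqref{eq:Vn} are nonnegative, and the first one alone gives
\[
\frac{V(g)_T^n}{\sqrt{\Delta_n}}\ge\frac{k\sqrt{\Delta_n}}{(k\bar K_1)^5}\;k\,N_n^6\toP\infty.
\]
Thus Assumption \ref{as:K}(c) cannot be dropped.

\appendix
\section{Proof of the Main Result}\label{app}

Under Assumption \ref{as:X}, the sum $\sum_{s\le T\wedge\tau_m}(\|\Delta X_s\|\wedge1)^r$ has expectation at most $T\int\Gamma_m^r\,d\lambda$. Hence $X=X'+J$, where
\begin{equation}\label{eq:split}
X'_t=X_0+\int_0^t\mu'_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad J_t=\sum_{s\le t}\Delta X_s,\qquad\sum_{s\le T}\|\Delta X_s\|^r<\infty\ \text{ a.s.},
\end{equation}
and $\mu'=\mu-\int\delta\one_{\{\|\delta\|\le1\}}\,d\lambda$ is bounded on each $[0,\tau_m]$. Freezing $\sigma$ at $\tau_m$ and setting $\mu',\tilde\mu,\tilde\sigma$ to zero afterwards changes nothing on $\{\tau_m>T\}$. We may therefore assume that $\mu',\sigma,c,\tilde\mu,\tilde\sigma$ are bounded.

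We take $\epsilon<1/2$ in Assumption \ref{as:K}, which loses nothing, and we take $n$ large. We write
\[
k=k_n,\qquad b=b_n\sim\theta\sqrt{\Delta_n},\qquad\us=\Delta_n\lfloor s/\Delta_n\rfloor,\qquad\la u\ra=1+|u|.
\]
The dependence of auxiliary objects on $n$ is often suppressed. Constants $C$ do not depend on $n$, $i$, or the time variable.

\subsection{Preliminary Results}

For an It\^o process $dY=\phi\,ds+\psi\,dW$, let $\rho(Y)_s:=\|\phi_s\|+\|\psi_s\|$ be the size of its coefficients. This is subadditive in $Y$. The Burkholder--Davis--Gundy, Minkowski, and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:bdg}
\|Y_t-Y_{t'}\|_m^2\le C_m\int_{t'}^t\|\rho(Y)_s\|_m^2\,ds,\qquad m\ge2,\quad0\le t'\le t\le T.
\end{equation}
Define
\[
\xi_s:=\frac{X'_s-X'_{\us}}{\sqrt{\Delta_n}},\qquad U_t:=\int_0^t\big(\xi_s\,(dX'_s)^*+dX'_s\,\xi_s^*\big).
\]
Then $\|\xi_s\|_m\le C_m$ for all $m$, and $\rho(U)\le C\|\xi\|$. By the product rule,
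\begin{equation}\label{eq:prod}
(X'_t-X'_{t_{j-1}})(X'_t-X'_{t_{j-1}})^*=\int_{t_{j-1}}^tc_s\,ds+\sqrt{\Delta_n}\,(U_t-U_{t_{j-1}}),\qquad t\in[t_{j-1},t_j].
\end{equation}
We also record that, with $\{x\}=x-\lfloor x\rfloor$,
\begin{equation}\label{eq:RL}
\int_\R f(x)\big(\{Nx\}-\tfrac12\big)\,dx\to0\quad\text{as }N\to\infty,\qquad f\in L^1(\R).
\end{equation}
This is clear for indicators of intervals and extends by density.

We quote the following case of \citet[Theorem 2-1]{Jac97}; see also \citet[Theorem IX.7.3]{JS}. \emph{Let $M^n$ be real square-integrable martingales that are stochastic integrals with respect to $W$, and let $\Sigma\ge0$ be bounded, continuous, and adapted. If $[M^n,M^n]_t\to\int_0^t\Sigma_s\,ds$ and $[M^n,W]_t\to0$ in probability for each $t\le T$, then $M^n_T$ converges stably to a variable that, given $\mathcal F$, is centered Gaussian with variance $\int_0^T\Sigma_s\,ds$.}

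Our first lemma is classical and does not involve the kernel. We prove it because $\mu'$, $\sigma$, and $\tilde\sigma$ have no path regularity here.

\begin{lemma}\label{lem:U}
For every bounded measurable real process $H$,
\begin{equation}\label{eq:brackets}
\int_0^TH\,d[U,U]\toP\int_0^TH_s\,\check c_s\,ds,\qquad\int_0^TH\,d[U,c]\toP0.
\end{equation}
Moreover, $\int_0^T\nabla g(c_s)\cdot dU_s\tost Z$.
\end{lemma}

\begin{proof}
Let $\chi_s$ be an entry of $\xi_s$ or of $\xi_s\xi_s^*-\{s/\Delta_n\}c_{\us}$. Then $\|\chi_s\|_2\le C$ and, by \eqref{eq:prod} and the bounds on the drifts, $\|\E(\chi_s\mid\mathcal F_{\us})\|_2\le C\sqrt{\Delta_n}$. Hence $|\E(\chi_s\chi_{s'})|\le C\sqrt{\Delta_n}$ when $|s-s'|>\Delta_n$, and so $\int_0^t\chi_s\,ds\to0$ in $L^2$ for each $t$.

It follows that $\E|\int_0^TH_s\chi_s\,ds|\to0$ when $H=Y\one_{[0,t]}$ with $Y$ a bounded variable. Such processes span a dense subspace of $L^2(\mathbb P\otimes ds)$, and $\E|\int_0^TH_s\chi_s\,ds|\le C\|H\|_{L^2(\mathbb P\otimes ds)}$. The convergence therefore holds for all bounded $H$. With \eqref{eq:RL} and the continuity of $c$, we obtain
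\begin{equation}\label{eq:xi}
\int_0^TH_s\,\xi_s\,ds\toP0,\qquad\int_0^TH_s\,\xi_s\xi_s^*\,ds\toP\frac12\int_0^TH_s\,c_s\,ds.
\end{equation}
The drift of $U$ and the densities of $[U,c]$ and $[U,W]$ are linear in $\xi$, with bounded coefficients that do not depend on $n$. The density of $[U^{pq},U^{p'q'}]$ is
\[
\xi^p\xi^{p'}c^{qq'}+\xi^p\xi^{q'}c^{qp'}+\xi^q\xi^{p'}c^{pq'}+\xi^q\xi^{q'}c^{pp'}.
\]
So \eqref{eq:xi} gives \eqref{eq:brackets}. It also shows that the drift part of $\int\nabla g(c)\cdot dU$ tends to zero, and that its martingale part satisfies the quoted theorem with $\Sigma$ as in \eqref{eq:var}.
\end{proof}

We turn to the weights. The step function $K^n(u):=K(\lfloor ku\rfloor/k)$ satisfies
\begin{equation}\label{eq:Kn}
|K^n(u)|\le C\la u\ra^{-2-\epsilon},\qquad K^n\to K\ \text{ a.e.\ and in }L^1,\qquad\int_\R K^n=\kappa_n\to1.
\end{equation}
With $u_i(s):=(s-t_i)/b$, we have
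\begin{equation}\label{eq:w}
w_i(s):=K_b(\us-t_i)=\frac1bK^n(u_i(s)),\qquad\bar K_i=\int_0^Tw_i(s)\,ds=\int_{-t_i/b}^{(T-t_i)/b}K^n.
\end{equation}
Let $\I:=\{1\le i\le n:\bar K_i\ge1/2\}$. By \eqref{eq:Kn}, $|\bar K_i|\le C$, and there is a constant $M$ such that $\I$ contains every $i$ with $t_i\in[Mb,T-Mb]$. So at most $Ck$ indices lie outside $\I$. For $i\in\I$ put
\[
a_i(s):=\frac{\sqrt{\Delta_n}}{\bar K_i}\,w_i(s),\qquad F_i(s):=\frac1{\bar K_i}\int_s^Tw_i(t)\,dt.
\]
Since $1-F_i(s)=\bar K_i^{-1}\int_0^sw_i$, the bound in \eqref{eq:Kn} gives
\begin{equation}\label{eq:decay}
|a_i(s)|+|F_i(s)-\one_{\{s<t_i\}}|\le C\la u_i(s)\ra^{-1-\epsilon}.
\end{equation}

\begin{lemma}\label{lem:S}
The deterministic functions
\[
(S_1,S_2,S_3,S_4):=\sqrt{\Delta_n}\sum_{i\in\I}\bar K_i\,\big(a_i,\ a_i^2,\ a_iF_i,\ F_i(1-F_i)\big)
\]
converge in $L^2[0,T]$ to the constants $\big(1,\ \theta^{-1}\!\int K^2,\ \int KF,\ \theta\!\int F(1-F)\big)$.
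\end{lemma}

\begin{proof}
Fix $s\in(0,T)$ and set $i(u):=\lfloor s/\Delta_n\rfloor-\lfloor ku\rfloor$. This function takes each integer value on an interval of length $1/k$, so for any numbers $f_i$,
\[
\sqrt{\Delta_n}\sum_{i\in\I}f_i=k\sqrt{\Delta_n}\int_\R f_{i(u)}\one_{\{i(u)\in\I\}}\,du.
\]
For fixed $u$ and $i=i(u)$, we have $w_i(s)=K^n(u)/b$, $|u_i(s)-u|\le1/k$, and $t_i\to s$. Hence $\bar K_i\to1$, $F_i(s)\to F(u)$ and, for almost every $u$, $a_i(s)\to K(u)/\theta$. By \eqref{eq:decay}, the four integrands are bounded by $C\la u\ra^{-1-\epsilon}$. Dominated convergence gives the stated limits at each $s$. The same bound shows that $S_1,\dots,S_4$ are uniformly bounded, so they converge in $L^2[0,T]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\subsubsection{Removing the jumps and the truncation}

Let $\hat c_i^{\prime n}$ and $V(g)_T^{\prime n}$ be the estimators built from $X'$ without truncation.

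\begin{lemma}\label{lem:jumps}
Almost surely, $V(g)_T^n-V(g)_T^{\prime n}=o(\sqrt{\Delta_n})$.
\end{lemma}

\begin{proof}
Put $x_j=\Delta_j^nX'$, $y_j=\Delta_j^nJ$, and $h_n=\max_j\|x_j\|$. By \eqref{eq:bdg} and Kolmogorov's criterion, $X'$ is H\"older continuous of every order below $1/2$, so $h_n/v_n\to0$. In case a), the two estimators therefore coincide for large $n$.

In case b), take $n$ so large that $h_n\le v_n/2$, and set
\[
\zeta_j:=(x_j+y_j)(x_j+y_j)^*\one_{\{\|x_j+y_j\|\le v_n\}}-x_jx_j^*.
\]
If $\|x_j+y_j\|\le v_n$, then $\|y_j\|\le2v_n$ and $\|\zeta_j\|\le3v_n\|y_j\|$. Otherwise $\|y_j\|>v_n/2$ and $\|\zeta_j\|\le h_n^2$. In both cases,
\[
\|\zeta_j\|\le6v_n^{2-r}\|y_j\|^r\big(\one_{\{\|y_j\|\le2v_n\}}+h_n^2/v_n^2\big).
\]
Let $j(s)=\lceil s/\Delta_n\rceil$. Since $x\mapsto x^r$ is subadditive,
\[
\sum_{j=1}^n\|\zeta_j\|\le6v_n^{2-r}\sum_{s\le T}\|\Delta X_s\|^r\big(\one_{\{\|y_{j(s)}\|\le2v_n\}}+h_n^2/v_n^2\big)=o(v_n^{2-r}).
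\]
The last step is dominated convergence, using \eqref{eq:split}: at each jump time, $y_{j(s)}\to\Delta X_s\ne0$, while $v_n\to0$.

By Assumption \ref{as:K}(c), both $\|\hat c_i^n\|$ and $\|\hat c_i^{\prime n}\|$ are at most $Cv_n^2/\Delta_n$, a bound that tends to infinity. Also, $\bar K_i(\hat c_i^n-\hat c_i^{\prime n})=\sum_jK_b(t_{j-1}-t_i)\zeta_j$ and $\Delta_n\sum_i|K_b(t_{j-1}-t_i)|\le C$. The mean value theorem and \eqref{eq:g} now give
\[
|V(g)_T^n-V(g)_T^{\prime n}|\le C\Big(\frac{v_n^2}{\Delta_n}\Big)^{\ell-1}\sum_{j=1}^n\|\zeta_j\|=o\big(\Delta_n^{(2\ell-r)\varpi+1-\ell}\big).
\]
The condition on $\varpi$ says that the last exponent is at least $1/2$.
\end{proof}

From now on, $X=X'$ and there is no truncation.

\subsubsection{The error decomposition}

By \eqref{eq:prod},
\begin{equation}\label{eq:rep}
\bar K_i\,\hat c_i^n=\int_0^Tw_i(s)c_s\,ds+\sqrt{\Delta_n}\int_0^Tw_i(s)\,dU_s.
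\end{equation}
Let $i\in\I$. Since $F_i(0)=1$ and $F_i(T)=0$, integration by parts gives, for any continuous semimartingale $Y$,
\begin{equation}\label{eq:ibp}
\frac1{\bar K_i}\int_0^Tw_i(s)Y_s\,ds=Y_0+\int_0^TF_i(s)\,dY_s.
\end{equation}
Taking $Y=c$, we see that the It\^o process
\[
\gamma_t^i:=c_0+\int_0^tF_i(s)\,dc_s+\int_0^ta_i(s)\,dU_s
\]
ends at $\gamma_T^i=\hat c_i^n$. It\^o's formula for $g(\gamma^i)$ reads
\begin{equation}\label{eq:ito1}
g(\hat c_i^n)=g(c_0)+\int_0^T\nabla g(c)\cdot d\gamma^i+\frac12\int_0^T\nabla^2g(c)\cdot d[\gamma^i,\gamma^i]+R_T^i,
\end{equation}
where
\[
R_t^i:=\int_0^t\big(\nabla g(\gamma^i)-\nabla g(c)\big)\cdot d\gamma^i+\frac12\int_0^t\big(\nabla^2g(\gamma^i)-\nabla^2g(c)\big)\cdot d[\gamma^i,\gamma^i].
\]
Taking $Y=g(c)$ in \eqref{eq:ibp} gives
\begin{equation}\label{eq:ito2}
\frac1{\bar K_i}\int_0^Tw_i\,g(c)\,ds=g(c_0)+\int_0^TF_i\,\nabla g(c)\cdot dc+\frac12\int_0^TF_i\,\nabla^2g(c)\cdot d[c,c].
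\end{equation}
Subtract \eqref{eq:ito2} from \eqref{eq:ito1}. The terms $\int F_i\,\nabla g(c)\cdot dc$ cancel. Multiplying by $\sqrt{\Delta_n}\,\bar K_i$ and summing over $\I$, we obtain the exact decomposition
\begin{equation}\label{eq:dec}
\frac1{\sqrt{\Delta_n}}\Big(V(g)_T^n-\kappa_nV(g)_T\Big)=V_1^n+V_2^n+V_3^n+V_4^n+V_5^n,
\end{equation}
where
\begin{align*}
V_1^n&:=\int_0^TS_1\,\nabla g(c)\cdot dU,\\
V_2^n&:=\frac12\int_0^T\nabla^2g(c)\cdot\big(S_2\,d[U,U]+2S_3\,d[U,c]-S_4\,d[c,c]\big),\\
V_3^n&:=\frac1{\sqrt{\Delta_n}}\int_0^T\Big(\Delta_n\sum_{i=1}^nw_i(s)-\kappa_n\Big)g(c_s)\,ds,\\
V_4^n&:=\sqrt{\Delta_n}\sum_{i\in\I}\bar K_iR_T^i,\\
V_5^n&:=\sqrt{\Delta_n}\sum_{i\notin\I}\Big(\bar K_i\,g(\hat c_i^n)-\int_0^Tw_i(s)g(c_s)\,ds\Big).
\end{align*}

\subsubsection{The leading term $V_1^n$ and the bias term $V_2^n$}

Replace $S_1,\dots,S_4$ by their limits from Lemma \ref{lem:S}. By \eqref{eq:bdg}, this changes $V_1^n$ by $o(1)$ in $L^2$. It changes $V_2^n$ by $o(1)$ in $L^1$, because the densities of the three brackets are bounded in $L^1(\mathbb P)$. Lemma \ref{lem:U} and $d[c,c]=\tilde c\,ds$ then give
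\[
V_1^n\tost Z,\qquad V_2^n\toP A^2+A^3.
\]

\subsubsection{The bias term $V_3^n$}

We have $\Delta_n\sum_{i=1}^nw_i(s)=\int_{(\us-T)/b}^{\us/b}K^n$, which differs from $\kappa_n$ by two tails of the integral of $K^n$. Substitute $s=bu$ in the term with the right tail and $s=T+bu$ in the term with the left tail:
\[
V_3^n=-\frac b{\sqrt{\Delta_n}}\left[\int_0^{T/b}g(c_{bu})\Big(\int_{\lfloor ku\rfloor/k}^\infty K^n\Big)du+\int_{-T/b}^0g(c_{T+bu})\Big(\int_{-\infty}^{\lfloor ku\rfloor/k}K^n\Big)du\right].
\]
The inner integrals are bounded by $C\la u\ra^{-1-\epsilon}$ and tend to $F(u)$ and $1-F(u)$, respectively. Since $c$ is bounded and continuous, $V_3^n\to A^1$ almost surely.

\subsubsection{The remainder $V_4^n$}

Fix $i\in\I$ and $s\in[0,T]$, and write $u=u_i(s)$ and $e=|a_i(s)|+|F_i(s)|$. Since
\[
\gamma_s^i-c_s=\int_0^s(F_i-1)\,dc+\int_0^sa_i\,dU,
\]
\eqref{eq:bdg} gives $\|\gamma_s^i-c_s\|_m^2\le C_m\int_0^s\big((1-F_i)^2+a_i^2\big)\,dt$. Hence, by \eqref{eq:decay},
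\begin{equation}\label{eq:two}
\begin{aligned}
&\text{if }u<0:&\quad\|\gamma_s^i-c_s\|_m&\le C_m\sqrt b\,\la u\ra^{-1/2-\epsilon},&\qquad e&\le C;\\
&\text{if }u\ge0:&\quad\|\gamma_s^i-c_s\|_m&\le C_m\sqrt b\,\la u\ra^{1/2},&\qquad e&\le C\la u\ra^{-1-\epsilon}.
\end{aligned}
\end{equation}
In words, $\gamma^i$ stays close to $c$ before $t_i$, and it hardly moves after $t_i$. Since $b\la u\ra\le b+T$, we also have $\|\gamma_s^i\|_m\le C_m$.

Now $\rho(\gamma^i)_s\le Ce(1+\|\xi_s\|)$, and the density of $[\gamma^i,\gamma^i]$ has norm at most $\rho(\gamma^i)_s^2$. By the mean value theorem and \eqref{eq:g},
\[
\rho(R^i)_s\le C\,(1+\|\xi_s\|)^2(1+\|\gamma_s^i\|)^\ell\;e\,\|\gamma_s^i-c_s\|.
\]
H\"older's inequality and \eqref{eq:two} give $\|\rho(R^i)_s\|_2\le C\sqrt b\,\la u_i(s)\ra^{-1/2-\epsilon}$, for either sign of $u_i(s)$. The points $u_i(s)$ lie in $[-T/b,T/b]$ and are $1/k$ apart. Therefore
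\[
\sqrt{\Delta_n}\sum_{i\in\I}\bar K_i\,\|\rho(R^i)_s\|_2\le C\sqrt{\Delta_nb}\,\Big(1+k\int_0^{T/b}\la u\ra^{-1/2-\epsilon}du\Big)\le Cb^\epsilon.
\]
Applying \eqref{eq:bdg} to the It\^o process $\sqrt{\Delta_n}\sum_{i\in\I}\bar K_iR^i$, we get $\|V_4^n\|_2\le Cb^\epsilon\to0$.

\subsubsection{The edge term $V_5^n$}

A crude bound suffices here, because there are only $O(k)$ summands. Those with $\bar K_i=0$ vanish. Each of the others equals
\[
D_i:=\bar K_i\big(g(\hat c_i^n)-g(c_{t_i})\big)-\int_0^Tw_i(s)\big(g(c_s)-g(c_{t_i})\big)\,ds.
\]
By \eqref{eq:Kn} and $\|c_s-c_{t_i}\|_2\le C|s-t_i|^{1/2}$,
\[
\int_0^T|w_i(s)|\,\|c_s-c_{t_i}\|_2\,ds\le C\sqrt b,\qquad\Delta_n\int_0^Tw_i(s)^2\,ds\le C\frac{\Delta_n}b\le Cb.
\]
So the integral in $D_i$ is $O(\sqrt b)$ in $L^2$. By \eqref{eq:rep} and \eqref{eq:bdg}, so is $\bar K_i(\hat c_i^n-c_{t_i})$. Assumption \ref{as:K}(c) and Minkowski's inequality, applied to \eqref{eq:chat}, give $\|\hat c_i^n\|_m\le C_m$ for all $m$. The mean value theorem and the Cauchy--Schwarz inequality then yield $\E|D_i|\le C\sqrt b$. Hence $\E|V_5^n|\le Ck\sqrt{\Delta_nb}\to0$.

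\medskip
In \eqref{eq:dec}, the first term converges stably to $Z$, and the sum of the other four converges in probability to $A^1+A^2+A^3$. With Lemma \ref{lem:jumps}, this proves Theorem \ref{thm}.\qed

\begin{remark}
Assumption \ref{as:K}(c) is automatic for $i\in\I$. So for any kernel satisfying only (a) and (b), provided the estimator is defined, the same proof gives \eqref{eq:clt} once
\[
\sqrt{\Delta_n}\sum_{i\notin\I}\bar K_i\big(g(\hat c_i^n)-g(c_{t_i})\big)
\]
is subtracted from its left side. The only role of (c) is to make these $O(k_n)$ edge terms negligible. They are the terms that explode in Section \ref{sec:ex2}.
\end{remark}

\subsection{Proof of Corollary \ref{cor}}

The left sides of \eqref{eq:clt1} and \eqref{eq:clt} differ by $k(\kappa_n-1)V(g)_T/(k\sqrt{\Delta_n})$. So the condition $k(\kappa_n-1)\to0$ is sufficient. It is necessary because, for $g\equiv1$, everything is deterministic and $V(g)_T=T$.

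If $K=\one_{[0,1)}$, then $\kappa_n=1$. If $K$ is absolutely continuous with $\int|K'|<\infty$, integration by parts on each interval $[j/k,(j+1)/k]$ gives
\[
k(\kappa_n-1)=\int_\R K'(u)\big(\{ku\}-\tfrac12\big)\,du,
\]
which tends to zero by \eqref{eq:RL}. The last assertion follows on dividing \eqref{eq:clt} by $\kappa_n\to1$.\qed

\end{document}
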